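# Global Wall-Shear Stabilization of a 2D Channel Flow and the Limits of Blowing and Suction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convection cannot change the enstrophy of a disturbance to plane Poiseuille flow if the vorticity is uniform along each wall and the net flux through each wall is zero. Blowing and suction can enforce both conditions. We study the Navier–Stokes equations in a periodic two-dimensional channel of unit height, with a fixed pressure drop, zero tangential wall velocity, and normal actuation along both walls. We construct an explicit, static, linear wall-shear feedback that does not depend on the Reynolds number $R$. For every $R$ and all $H^1$ data with zero net wall flux, the closed loop is well posed and the enstrophy of the error decays monotonically at the rate $2\pi^2/R$. We then prove limits that apply to every controller. No faster rate is possible with a bound proportional to the initial error. Monotone decay for all data is impossible with finitely many actuators or with mirror-symmetric actuation. For a fixed period and a fixed nonzero profile, the least energy overshoot has exact order $R^{2/3}$ for small data, and order at most $R$ for data of any size. In three dimensions it has order at least $R^2$.

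## I. Introduction

A disturbance of a laminar flow draws kinetic energy from the mean shear and loses it to viscosity. At high Reynolds number the first effect can dominate. It takes place throughout the fluid, whereas an actuator usually sits on a wall. It is therefore not clear which measure of a disturbance a wall controller can force to decrease, or how fast.

For the linearized channel, stabilization at any Reynolds number is achieved by backstepping [2], [3], and spectral designs use the normal velocity alone [4], [5]. Martinelli et al. [6] showed, on a discretized linear model, that wall feedback cannot remove transient energy growth. Chowdhury and Ervedoza [7] observed that normal actuation has no linear effect on the mean flow near rest. They used the quadratic term to obtain any decay rate, locally and in open loop.

Global results are scarcer. The feedback laws in [8], [9] are proved to work at small Reynolds number. Global exact controllability by the normal velocity was recently established by Liao, Lü, Wang and Zhang [10]; see also [11]. Those controls are open-loop, and the theorems do not bound the transient in proportion to the initial error. Belhadjoudja, Krstić and Witrant [1] proposed a closed-form feedback with one mirror-symmetric input, obtained from Cardano's formula. They state that the error energy satisfies $E(t)\le E(0)e^{-\alpha t}$ along strong closed-loop solutions, for any $R$ and any $\alpha>0$. They do not prove that such solutions exist, and Remark 1 below shows that the equilibrium is the only one that can satisfy this estimate for all time.

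This paper determines how much of the objective of [1] can be reached. A closed-form static feedback with zero net flux does give global decay without overshoot at every $R$, provided that energy is replaced by enstrophy and the actuation is distributed along both walls. We show that both changes are needed and that the resulting rate is optimal among bounds proportional to the initial error. We also find the exact order of the unavoidable energy overshoot for small data. We know of no published feedback with these properties, and of no published sharp overshoot bound that covers all controllers.

The key is to choose the normal velocity so that the wall vorticity is independent of the streamwise coordinate. The fact that a disturbance of Poiseuille flow gains enstrophy only at the walls goes back to Synge [12]; see [13]. The same cancellation is used without walls in [14] and with slip walls in [15]. Transpiration based on wall stresses or on the wall vorticity flux has been studied numerically [16], [17]. The new observation is that a linear law removes every wall term from the nonlinear enstrophy balance while the tangential velocity stays zero. The overshoot bounds rest on the Orr and lift-up mechanisms [18], [19], and on the classical device of approximate solutions localized away from the boundary [20].

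**Notation.** Let $\Omega:=(\mathbb R/L\mathbb Z)\times(0,1)$. The walls are $y=0$ and $y=1$. We write $(f,g):=\int_\Omega f\cdot g$, and $\|\cdot\|$, $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms. The average over $x$ is $\langle f\rangle$, and $L^2_0$ is the subspace of $L^2(\Omega)$ with zero integral. We set $\nabla^\perp f:=(-f_y,f_x)$, and $\Delta_N^{-1}$ is the inverse Neumann Laplacian on $L^2_0$. Unless stated otherwise, $c,C>0$ depend only on $L$ and on the parameter $\sigma$ below. We use Ladyzhenskaya's inequality $\|f\|_4^2\le C\|f\|\|f\|_{H^1}$ without comment.

## II. Problem Statement and Main Results

### A. Problem statement

Lengths are measured in units of the channel height, and $\nu:=1/R$. The velocity $\mathbf W=(U,V)$ and the pressure $P$ satisfy

$$
\mathbf W_t-\nu\Delta \mathbf W+(\mathbf W\cdot\nabla)\mathbf W+\nabla P=0,\qquad \nabla\cdot\mathbf W=0 .
$$

The fields $\mathbf W$ and $p:=P+ax$ are $L$-periodic in $x$, where $a\ge0$. On the walls $U=0$, and $V$ is the control. The Poiseuille profile is

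$$
\bar U(y):=\frac\sigma2\,y(1-y),\qquad \sigma:=Ra .
$$

When $R$ varies, we keep $\sigma$, and hence the profile, fixed. The error $w=(u,v):=(U-\bar U,V)$ solves

$$
w_t-\nu\Delta w+(\mathbf W\cdot\nabla)w+\bar U'v\,e_1+\nabla p=0,\qquad\nabla\cdot w=0. \tag{1}
$$

Its vorticity, energy and enstrophy are

$$
\omega:=v_x-u_y,\qquad E:=\tfrac12\|w\|^2,\qquad Z:=\tfrac12\|\omega\|^2 .
$$

By incompressibility, the net flux $\langle v\rangle$ is independent of $y$. Let

$$
X:=\{w\in H^1(\Omega)^2:\ \nabla\cdot w=0,\ \ u=0\text{ on the walls},\ \ \langle v\rangle=0\}.
$$

The curl maps $X$ isomorphically onto $L^2_0$, with inverse

$$
w=\nabla^\perp\varphi,\qquad\varphi:=\Delta_N^{-1}\omega. \tag{2}
$$

On $X$ we have $\|\nabla w\|=\|\omega\|$ and $\|w\|_{H^{j+1}}\le C\|\omega\|_{H^j}$ for $j=0,1,2$. In particular $E\le CZ$.

A *strong solution* is a field

$$
w\in C([0,\infty);X)\cap L^2_{\rm loc}([0,\infty);H^2)\cap L^2_{\rm loc}((0,\infty);H^3)\cap H^1_{\rm loc}((0,\infty);X)
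$$

that satisfies (1) with a periodic $p$.

The lower bounds hold in a larger class. A *trajectory* on $I=[0,T]$ or $I=[0,\infty)$ is a divergence-free field $w\in C(I;L^2)\cap L^2_{\rm loc}(I;H^1)$, with $u=0$ on the walls, such that

$$
\frac{d}{dt}(w,z)=\big(w,z_t+(\mathbf W\cdot\nabla)z\big)-\nu(\nabla w,\nabla z)-(\bar U'v,z_1) \tag{3}
$$

for every smooth divergence-free $z(x,y,t)$ that vanishes on the walls. The wall values of $v$ are unrestricted. A statement about all trajectories therefore covers all normal-velocity controllers, whether open-loop or closed-loop, linear or nonlinear.

We ask for which $M$ and $\alpha$ one can achieve

$$
E(t)\le M\,E(0)\,e^{-\alpha t},\qquad t\ge0, \tag{4}
$$

and whether the analogous estimate for $Z$ can hold with $M=1$. The objective of [1] is (4) with $M=1$ and arbitrary $\alpha$.

### B. Main results

On each wall, we use the feedback

$$
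\boxed{\;V_x=U_y-\langle U_y\rangle,\qquad\langle V\rangle=0\;} \tag{5}
$$

or, explicitly,

$$
V(x,j,t)=\int_0^L\Big(\frac12-\frac\xi L\Big)\,U_y(x-\xi,j,t)\,d\xi,\qquad j=0,1 .
$$

Each wall needs only its own shear, and neither $R$ nor $a$ appears. Set $\alpha_*:=2\pi^2/R$.

**Theorem 1.** *Let $R,L>0$ and $\sigma\ge0$. For every $w_0\in X$, there is a unique strong solution with $w(0)=w_0$ that satisfies (5) for $t>0$. It obeys*

$$
\dot Z=-\nu\|\nabla\omega\|^2,\qquad Z(t)\le Z(0)\,e^{-\alpha_*t}\quad\text{for all }t\ge0. \tag{6}
$$

**Example 1.** The law (5) answers a wall-shear fluctuation $\cos kx$ with the transpiration $k^{-1}\sin kx$. For the shear flow $w=(\varepsilon e^{-\pi^2\nu t}\sin\pi y,0)$ it gives $V=0$, and the inequality in (6) is an equality.

The next theorem shows that one cannot raise the rate, restrict the actuation, or replace $Z$ by $E$.

**Theorem 2.** *Let $R,L>0$ and $\sigma\ge0$.*

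*(a) (Rate.) Let $\alpha>\alpha_*$ and $\varepsilon>0$. If a trajectory with $w(0)=(\varepsilon\sin\pi y,0)$ satisfies $E(t)\le Ke^{-\alpha t}$ for all $t\ge0$, then*

$$
K\ge\frac{\alpha}{2\pi}\sqrt{L\,E(0)} .
$$

*Hence no finite $M$ gives (4) for all small data. The same is true if $E$ is replaced by $\|w\|_{H^1}^2$.*

*(b) (Actuators.) Let $g_0,g_1$ be smooth periodic functions with zero mean, not both zero. There is a smooth $w_0\in X$, vanishing on the walls, such that every trajectory from $w_0$ with*

$$
\int_0^L\big[g_0(x)V(x,0,t)+g_1(x)V(x,1,t)\big]dx=0\quad\text{for a.e. }t \tag{7}
$$

*has $Z(t)>Z(0)$ for almost all sufficiently small $t>0$.*

*(c) (Overshoot.) Let $\sigma>0$, $R\ge1$ and $0<E_0\le1$. There is a smooth, compactly supported $w_0\in X$ of energy $E_0$ such that every trajectory from $w_0$ on $[0,R^{1/3}]$ satisfies*

$$
\max_{t\le R^{1/3}}E(t)\ \ge\ c\,\min\big\{R^{2/3}E_0,\ E_0^{3/4}\big\}.
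$$

A constraint of the form (7) holds for any finite family of actuator profiles, since these impose only finitely many linear conditions on $(g_0,g_1)$. It holds for mirror-symmetric actuation $V(x,0,t)=-V(x,1,t)$, with $g_0=g_1$. It also holds whenever an arc of one wall is left unactuated.

The order $R^{2/3}$ in (c) is attained, together with the optimal rate.

**Theorem 3.** *Let $\sigma>0$, $R\ge1$ and $w_0\in X$.*

*(a) There is a trajectory from $w_0$, with zero net flux, that satisfies (4) with $\alpha=\alpha_*$ and $M=CR$.*

*(b) If $E(0)\le cR^{-4}$, there is one that satisfies (4) with $\alpha=\alpha_*$ and $M=CR^{2/3}$.*

Both trajectories are produced by a wall-pressure law, given in (18), followed by a single switch to (5). Thus, for $\sigma>0$ and $R\ge1$, the least $M$ for which (4) is achievable on the ball $\{w_0\in X:E(0)\le cR^{-4}\}$ satisfies

$$
cR^{2/3}\le M\le CR^{2/3}\quad\text{if }0\le\alpha\le\alpha_*,\qquad M=\infty\quad\text{if }\alpha>\alpha_* .
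$$

The authors of [1] also propose an extension to three dimensions. There the obstruction is stronger. We add a periodic spanwise variable $x_3$ and define trajectories by (3), with zero tangential wall velocity.

**Proposition 1.** *In the three-dimensional channel with $\sigma>0$, there are a smooth, compactly supported, divergence-free field $z^0$ and a constant $c>0$, both independent of $R$, with the following property. If $R\ge1$ and $w(0)$ is a multiple of $z^0$ with energy $E_0\in(0,1]$, then every trajectory on $[0,R]$ satisfies*

$$
\max_{t\le R}E(t)\ge c\,\min\big\{R^2E_0,\ E_0^{2/3}\big\}.
$$

Since $z^0$ is fixed, no bound $\|w(t)\|\le C\|w(0)\|_{H^m}$ can hold uniformly in $R$. So Theorem 1 has no three-dimensional analogue.

**Remark 1.** We compare Theorem 2 with the statement in [1]. There $V(x,0,t)=-V(x,1,t)=F(x)\psi(t)$, and a fixed nonzero multiple $\Psi$ of $\psi$ solves

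$$
\Psi^3+\beta\Psi+q=0,\qquad q\ge\alpha E+\tfrac{2\sqrt3}{9}|\beta|^{3/2},
$$

where $\beta$ is a moment of the wall pressure. Young's inequality gives $|\beta\Psi|\le|\Psi|^3+\frac{2\sqrt3}9|\beta|^{3/2}$, so $\alpha E\le2|\Psi|^3$.

Choose a smooth periodic $g$ with $\int Fg\,dx\neq0$. Then $\big(w,\nabla[(1-y)g]\big)=-\psi\int Fg\,dx$, so $|\Psi|\le C_F\sqrt E$. Every closed-loop state therefore has either $E=0$ or $E\ge c_F\alpha^2$. A solution with continuous energy and $E(0)>0$ cannot cross this gap. It can satisfy $E(t)\le E(0)e^{-\alpha t}$ only on a bounded time interval.

## III. Proof of Theorem 1

### A. Error dynamics

Let $w$ have the regularity of a strong solution. We claim that (1) holds with a periodic $p$ if and only if

$$
\omega_t+\mathbf W\cdot\nabla\omega+\sigma v=\nu\Delta\omega\quad\text{in }\Omega, \tag{8}
$$

$$
\nu\langle\omega_y\rangle=\langle v\omega\rangle\quad\text{on both walls}. \tag{9}
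$$

Let $G:=w_t-\nu\Delta w+(\mathbf W\cdot\nabla)w+\bar U'v\,e_1$, which is in $H^1$ for a.e. $t$. It is the gradient of a periodic function exactly when $\operatorname{curl}G=0$ and $\langle G_1\rangle=0$. Since $\bar U''=-\sigma$, the first condition is (8). It makes $\langle G_1\rangle$ independent of $y$.

On a wall, $u=u_t=u_x=u_{xx}=0$. There $\omega_y=-u_{yy}$ and $u_y=v_x-\omega$, so

$$
G_1=\nu\omega_y-v\omega+vv_x+\bar U'v\quad\text{on the walls}. \tag{10}
$$

The last two terms have zero average. Hence the second condition is (9), and the claim follows.

Since $\omega=V_x-U_y+\bar U'$, the feedback (5) says precisely that $\omega$ belongs to

$$
Y:=\{f\in H^1\cap L^2_0:\ f\text{ is constant along each wall}\}.
$$

The two constants may differ.

### B. Enstrophy estimate

We multiply (8) by $\omega\in Y$ and integrate.

*1) Contribution of pressure.* The pressure enters only through (9). On each wall $\omega$ is constant and $\langle v\rangle=0$, so $\langle v\omega\rangle=0$. Thus (9) becomes

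$$
\langle\omega_y\rangle=0\quad\text{on both walls}. \tag{11}
$$

*2) Contribution of diffusion.* By (11) and the constancy of $\omega$ along the walls,

$$
(\Delta\omega,\omega)=-\|\nabla\omega\|^2+L\big[\omega\langle\omega_y\rangle\big]_{y=0}^{y=1}=-\|\nabla\omega\|^2 .
$$

*3) Contribution of convection.* For all $w\in X$ and $f\in Y$,

$$
(\mathbf W\cdot\nabla f,f)=\frac L2\big[f^2\langle v\rangle\big]_{y=0}^{y=1}=0. \tag{12}
$$

For all $w\in X$, the representation (2) gives

$$
(v,\omega)=(\varphi_x,\Delta\varphi)=-(\nabla\varphi_x,\nabla\varphi)=0. \tag{13}
$$

*4) Combining the contributions.* We obtain $\dot Z=-\nu\|\nabla\omega\|^2$. The function $\langle\omega\rangle$ has zero integral over $(0,1)$, and $\omega-\langle\omega\rangle$ vanishes on both walls. Each therefore satisfies Poincaré's inequality in $y$ with constant $\pi^2$. The two functions are orthogonal, as are their gradients. Hence $\|\nabla\omega\|^2\ge2\pi^2Z$, which gives (6).

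### C. Well-posedness

Let $\mathcal A$ be the self-adjoint operator on $L^2_0$ associated with the form $(\nabla f,\nabla g)$ on $Y$. It acts as $-\Delta$, with Neumann conditions on $\langle f\rangle$ and Dirichlet conditions on $f-\langle f\rangle$. Its resolvent is compact, and

$$
D(\mathcal A)=\{f\in Y\cap H^2:\langle f_y\rangle=0\text{ on the walls}\},\qquad\|f\|_{H^2}\le C\|\mathcal Af\| .
$$

By (8) and (11), the closed loop is equivalent to

$$
\omega_t+\nu\mathcal A\omega+\mathbf W\cdot\nabla\omega+\sigma v=0,
$$

with $w$ given by (2). The last two terms lie in $L^2_0$ when $\omega\in Y$.

We use Galerkin approximations in the eigenbasis of $\mathcal A$, as in [21, Ch. III]. By (12) and (13) they satisfy (6), so they are bounded in $L^\infty(0,\infty;L^2)\cap L^2(0,\infty;Y)$. Polarizing (12), we get for $f\in Y$

$$
|(\mathbf W\cdot\nabla\omega,f)|=|(\omega,\mathbf W\cdot\nabla f)|\le C(1+\|\omega\|)\|\nabla\omega\|\|\nabla f\| .
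$$

So $\omega_t$ is bounded in $L^2(0,\infty;Y')$. The Aubin–Lions lemma gives a subsequence that converges strongly in $L^2_{\rm loc}([0,\infty);L^2)$. This suffices to pass to the limit in the quadratic term. The limit is continuous in $L^2$ and satisfies (6).

For regularity, we test the approximations with $\mathcal A\omega$ and use

$$
\|\mathbf W\cdot\nabla\omega\|\le C(1+\|\omega\|)\|\nabla\omega\|^{1/2}\|\mathcal A\omega\|^{1/2}.
$$

This gives $\frac d{dt}\|\nabla\omega\|^2+\nu\|\mathcal A\omega\|^2\le C_1\|\nabla\omega\|^2$, where $C_1$ also depends on $\nu$ and $Z(0)$. Multiplying by $t$ and integrating shows that $\sqrt t\,\mathcal A\omega$, and hence $\sqrt t\,\omega_t$, lies in $L^2_{\rm loc}([0,\infty);L^2)$. By (2) and Section III-A, $w$ is a strong solution. Moreover $\omega\in C((0,\infty);Y)$, so (5) holds for every $t>0$.

Finally, let $\tilde\omega=\omega^1-\omega^2$ be the difference of two solutions, with velocity $\tilde w$. By (12) and (13),

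$$
\tfrac12\tfrac d{dt}\|\tilde\omega\|^2+\nu\|\nabla\tilde\omega\|^2=-(\tilde w\cdot\nabla\omega^2,\tilde\omega)\le C\|\tilde\omega\|\|\nabla\omega^2\|\|\nabla\tilde\omega\| .
$$

Since $\|\nabla\omega^2\|^2$ is integrable in time, Young's and Grönwall's inequalities give uniqueness. $\square$

## IV. Proof of the Lower Bounds

### A. Vorticity balance of a trajectory

Let $w\in H^1$ be divergence-free, with $u=0$ on the walls. Integration by parts gives

$$
(\omega,f)=-(w,\nabla^\perp f)\qquad\text{for all }f\in H^1. \tag{14}
$$

Along a trajectory, we use (14) to define $(\omega(t),f)$ for every $t$. For smooth $f$, set

$$
Q(w,f):=\int_\Omega\big[(u^2-v^2)f_{xy}+uv\,(f_{yy}-f_{xx})\big].
$$

Incompressibility gives

$$
u\omega=(uv)_x+\tfrac12(v^2-u^2)_y,\qquad v\omega=\tfrac12(v^2-u^2)_x-(uv)_y. \tag{15}
$$

Hence $Q(w,f)=(\omega,w\cdot\nabla f)$ whenever $f_x$ or $w$ vanishes on the walls.

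Now suppose that $\nabla f=0$ on the walls, and put $z=\nabla^\perp f$. Then $(\nabla w,\nabla z)=(\omega,\Delta f)$ and $(w,(w\cdot\nabla)z)=-Q(w,f)$. Also,

$$
(\bar U'v,z_1)-(w,\bar Uz_x)=(\omega,\bar Uf_x)-\sigma(v,f)-L\big[\bar U'f\langle v\rangle\big]_{y=0}^{y=1}.
$$

The last term vanishes if $f=0$ on the walls or if $\langle v\rangle=0$. In either case, (3) for this $z$ is equivalent to

$$
\frac d{dt}(\omega,f)=(\omega,f_t+\bar Uf_x+\nu\Delta f)-\sigma(v,f)+Q(w,f). \tag{16}
$$

The control does not appear in (16).

### B. The rate: Theorem 2(a)

Let $m(t):=(u,\sin\pi y)$, and take $z=(\sin\pi y,0)$ in (3). The term $(\bar U'v,\sin\pi y)$ vanishes, because $\langle v\rangle$ is independent of $y$ and $\bar U'$ is odd about $y=1/2$. Therefore

$$
|\dot m+\pi^2\nu m|=\pi\,|(uv,\cos\pi y)|\le\pi E .
$$

We have $|m|\le\sqrt{LE}$, with equality at $t=0$. Since $\alpha>2\pi^2\nu$, the assumed decay implies $e^{\pi^2\nu t}m(t)\to0$. Integrating over $(0,\infty)$ gives

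$$
\sqrt{LE(0)}\le\pi\int_0^\infty e^{\pi^2\nu t}E\,dt\le\frac{\pi K}{\alpha-\pi^2\nu}\le\frac{2\pi K}\alpha .
$$

A bound proportional to $E(0)$ or to $\|w(0)\|^2_{H^1}$ would give $K=O(\varepsilon^2)$. This is impossible as $\varepsilon\to0$. $\square$

### C. The actuators: Theorem 2(b)

*1) The constraint in terms of vorticity.* Let $\zeta$ be harmonic in $\Omega$, with $\zeta(x,0)=-g_0$ and $\zeta(x,1)=g_1$. Then $\langle\zeta\rangle\equiv0$, so there is a smooth periodic harmonic function $h$ with $\nabla^\perp h=\nabla\zeta$. The integral in (7) equals $(w,\nabla\zeta)$. By (14), the constraint reads $(\omega,h)=0$.

The Hessian of $h$ is not identically zero. Otherwise $\zeta$ would be affine and periodic with $\langle\zeta\rangle\equiv0$, hence zero.

*2) The initial state.* Choose a smooth $\phi_1$ that, near each wall $y=j$, equals

$$
\tfrac12h(x,j)(y-j)^2+\tfrac16h_y(x,j)(y-j)^3 .
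$$

Then $\nabla\phi_1$, $\Delta\phi_1-h$ and $\nabla(\Delta\phi_1-h)$ vanish on the walls.

Write $Q(w,h)=\int_\Omega w^\top Sw$, where $S$ is the symmetric matrix with rows $(h_{xy},h_{yy})$ and $(h_{yy},-h_{xy})$. There are a unit vector $e=(-\xi_2,\xi_1)$ and a small interior disc on which $e^\top Se$ has a strict sign. Let $\chi\ne0$ be smooth and supported in that disc, and let $\phi_2:=n^{-1}\chi\sin(n\xi_1x+n\xi_2y)$. As $n\to\infty$,

$$
Q(\nabla^\perp\phi_2,h)\to\tfrac12\int_\Omega\chi^2e^\top Se\ne0 .
$$

Fix $n$ large and then $\kappa$ large. The function $\phi:=\phi_1+\kappa\phi_2$ then satisfies $Q_0:=Q(\nabla^\perp\phi,h)\neq0$. Set

$$
f:=\Delta\phi-h,\qquad w_0:=\lambda\nabla^\perp\phi,\qquad\omega_0=\lambda(f+h),
$$

with $\lambda\in\mathbb R$ to be chosen. Note that $w_0$, $f$ and $\nabla f$ vanish on the walls.

*3) Growth of the enstrophy.* Let $m(t):=\lambda(\omega(t),f)$. By the constraint, $m(t)=(\omega(t),\omega_0)$ for a.e. $t$. Since $w_0$ vanishes on the walls, we also have $m(0)=\|\omega_0\|^2$.

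By (14), the right side of (16) is a continuous function of $w\in L^2$. So $m$ is $C^1$, and $\dot m(0)$ depends only on $w_0$. Since $Q(\nabla^\perp\phi,\Delta\phi)=(\Delta\phi,\nabla^\perp\phi\cdot\nabla\Delta\phi)=0$, we find

$$
\dot m(0)=Q_1\lambda^2-Q_0\lambda^3,
$$

with $Q_1$ independent of $\lambda$. Choose $\lambda$ so that this is positive. Then, for almost all small $t>0$,

$$
\|\omega(t)\|\|\omega_0\|\ge m(t)>\|\omega_0\|^2 .\qquad\square
$$

### D. The overshoot: Theorem 2(c)

We test (16) with a tilted wave that the shear turns upright at a time $T\in[1,R^{1/3}]$. The pairings are extended bilinearly to complex functions.

*1) The test function.* Let $k:=2\pi/L$, and fix a nonzero real $\chi\in C_c^\infty(1/8,3/8)$. On its support, $\bar U'\ge\sigma/8$. With $s:=T-t$ and $\rho:=1+s$, define

$$
\theta:=k(x+s\bar U),\qquad D:=|\nabla\theta|^2=k^2(1+s^2\bar U'^2),
$$

$$
b(y,s):=\chi(y)\exp\Big(-\int_0^s\Big[\nu D+\frac{i\sigma k}D\Big]ds'\Big),\qquad f:=b\,e^{i\theta}.
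$$

On the support of $\chi$ we have $|\partial_y^jD|\le C\rho^2$ and $|\partial_y^j(1/D)|\le C\rho^{-2}$ for $j\le3$. Since $\nu T^3\le1$, the exponent in $b$ and its first three $y$-derivatives are bounded. Hence, for $0\le s\le T$,

$$
|\partial_y^jb|\le C\quad(j\le3),\qquad|b|\ge c|\chi| .
$$

For any amplitude $d(y,s)$,

$$
\Delta(de^{i\theta})=(-Dd+\mathcal Md)e^{i\theta},\qquad\mathcal Md:=2i\theta_yd_y+i\theta_{yy}d+d_{yy}.
$$

Thus $f=\Delta g+re^{i\theta}$, where $g:=-(b/D)e^{i\theta}$ and $r:=\mathcal M(b/D)$. Since $\Delta v=\omega_x$ and $g$ has compact support,

$$
(v,f)=-(\omega,g_x)+(v,re^{i\theta})=\big(\omega,ik(b/D)e^{i\theta}\big)+(v,re^{i\theta}).
$$

Also $f_t+\bar Uf_x=-b_se^{i\theta}=(\nu D+i\sigma k/D)f$. The leading terms in (16) cancel, and we are left with

$$
\frac d{dt}(\omega,f)=\nu\big(\omega,(\mathcal Mb)e^{i\theta}\big)-\sigma(v,re^{i\theta})+Q(w,f). \tag{17}
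$$

*2) The remainders.* Let $\Lambda:=\max_{[0,T]}\|w\|$. Both $\mathcal Mb$ and $\partial_y\mathcal Mb$ are $O(\rho)$. By (14), the first term on the right of (17) is at most $C\nu\rho^2\Lambda$ in modulus. The third is at most $C\rho^2\Lambda^2$.

For the second term, note that $r$ and $r_y$ are $O(\rho^{-1})$. When $s\ge1$,

$$
\nabla\Big(\frac{re^{i\theta}}{i\theta_y}\Big)=(0,re^{i\theta})+O(\rho^{-2}),
$$

and $w$ is orthogonal to this gradient. Hence $|(v,re^{i\theta})|\le C\rho^{-2}\Lambda$. When $s\le1$, the same bound is immediate.

At $t=T$ we have $f=\chi e^{ikx}$, so $|(\omega,f)|\le C\Lambda$. Integrating (17) and using $\nu T^3\le1$, we obtain

$$
\big|(\omega,f)|_{t=0}\big|\le C(\Lambda+T^3\Lambda^2).
$$

*3) The initial state.* Let $f^0:=\operatorname{Re}f|_{t=0}$. Then $\|f^0_x\|\ge c$ and $\|f^0_y\|\ge cT-C$, so $\|\nabla f^0\|\ge cT$ after decreasing $c$. Take

$$
w_0:=\sqrt{2E_0}\;\nabla^\perp f^0/\|\nabla f^0\| .
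$$

By (14), $cT\sqrt{E_0}\le\Lambda+T^3\Lambda^2$. Therefore

$$
\Lambda^2\ge c\min\{T^2E_0,\ T^{-2}E_0^{1/2}\}.
$$

The choice $T:=\min\{R^{1/3},E_0^{-1/8}\}$ proves the claim. $\square$

The function $f$ vanishes near the walls, so this proof uses no boundary condition. Tangential actuation cannot lower the bound either.

### E. Three dimensions: Proposition 1

Here the constants also depend on the spanwise period $L_3$. Let $g^0:=\chi(y)\cos(2\pi x_3/L_3)$, with $\chi$ as in Section IV-D, and set

$$
z^0:=\nabla g^0_y-(\Delta g^0)e_2 .
$$

This field is nonzero and divergence-free, and its first component vanishes.

Fix a smooth $\eta$ with $\eta(0)=1$ and $\eta=0$ near $1$. For $1\le T\le R$, put $g:=\eta(t/T)g^0$ and $\mathcal L:=\partial_t+\nu\Delta$, and define

$$
z:=z_1e_1+\nabla g_y-(\Delta g)e_2,\qquad z_1:=-\mathcal L\Delta g/\bar U' .
$$

The field $z$ is divergence-free, independent of $x$, supported away from the walls, and zero at $t=T$. In (3), the gradient $\mathcal L\nabla g_y$ is orthogonal to $w$, and the two terms linear in $v$ cancel. Hence

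$$
\frac d{dt}(w,z)=(u,\mathcal Lz_1)+(w,(w\cdot\nabla)z).
$$

Since $\nu\le1/T$, we have $\mathcal Lz_1=O(T^{-2})$ and $\nabla z=O(1)$. Also $|(w,z)|=\sqrt{2E_0}\,\|z^0\|$ at $t=0$. With $\Lambda:=\max_{[0,T]}\|w\|$, integration gives $c\sqrt{E_0}\le\Lambda/T+T\Lambda^2$. So

$$
\Lambda^2\ge c\min\{T^2E_0,\ T^{-1}E_0^{1/2}\},
$$

and we take $T:=\min\{R,E_0^{-1/6}\}$. $\square$

## V. Proof of Theorem 3

A state of small energy may have large enstrophy. We first reduce the enstrophy by a law with a simple energy balance, and then apply Theorem 1.

### A. The pressure law

On each wall we impose

$$
\bar U'V=-\big(p+\tfrac12V^2\big)_x. \tag{18}
$$

By (10) and $G_1=-p_x$, this is the zero-flux condition $\nu\omega_y=v\omega$. We understand it as the natural boundary condition of the problem

$$
(\omega_t,f)+\nu(\nabla\omega,\nabla f)=(\omega,\mathbf W\cdot\nabla f)-\sigma(v,f)\quad\text{for all }f\in H^1, \tag{19}
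$$

with $w$ given by (2).

Take $f=-\varphi$ in (19). Since $w\cdot\nabla\varphi=0$ and $(v,\varphi)=0$, the identities (15) give

$$
\dot E+2\nu Z=-(\bar U'u,v)\le\frac\sigma2E .
$$

Consequently,

$$
E(t)+2\nu\int_0^tZ\,dt'\le e^{\sigma t/2}E(0). \tag{20}
$$

Taking $f=\omega$ and using (13), we get

$$
\dot Z+\nu\|\nabla\omega\|^2=(\omega,w\cdot\nabla\omega)\le C\|w\|^{1/2}\|\omega\|\|\nabla\omega\|^{3/2}. \tag{21}
$$

By Young's inequality, $\dot Z+\frac\nu2\|\nabla\omega\|^2\le C\nu^{-3}(EZ)Z$. The coefficient $EZ$ is locally integrable by (20).

Both test functions are admissible for Galerkin approximations in the Neumann eigenbasis. The compactness argument of Section III-C therefore gives a global solution of (19) for every $w_0\in X$, with

$$
\omega\in C([0,\infty);L^2_0)\cap L^2_{\rm loc}([0,\infty);H^1),\qquad\omega_t\in L^2_{\rm loc}([0,\infty);(H^1)').
$$

This regularity justifies (20) and (21) for the solution itself.

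Every smooth divergence-free $z$ that vanishes on the walls equals $\nabla^\perp f$ for a periodic $f$ with $\nabla f=0$ on the walls. For such $f$, (19) gives (16). Since $\langle v\rangle=0$, the solution is a trajectory. It is continuous in $X$, so it can be continued by the feedback (5) from any time $\tau$.

### B. Data of any size

By (20), there is a first time $\tau\in[0,1]$ with $Z(\tau)\le\frac12Re^{\sigma/2}E(0)$. Up to that time, $E\le e^{\sigma/2}E(0)$. We switch to (5) at $\tau$. For $t\ge\tau$, Theorem 1 gives

$$
E(t)\le CZ(t)\le CR\,E(0)\,e^{-\alpha_*(t-\tau)} .
$$

Since $\alpha_*\tau\le2\pi^2$, this proves (a).

### C. The adjoint estimate

Let $f^0\in H^1\cap L^2_0$ with $\|\nabla f^0\|=1$. Let $f$ solve the linear parabolic problem

$$
f_s=\nu\Delta f+\bar Uf_x+\sigma\,\partial_x\Delta_N^{-1}f,\qquad f_y=0\text{ on the walls},\qquad f(0)=f^0. \tag{22}
$$

We claim that, for some $C_0=C_0(\sigma,L)\ge1$,

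$$
\sup_{s\ge0}\|\nabla f(s)\|\le C_0R^{1/3},\qquad\int_0^R\|\Delta f\|^2ds\le CR^2. \tag{23}
$$

The operators $\bar U\partial_x$ and $\partial_x\Delta_N^{-1}$ are skew-symmetric, and (22) commutes with translations in $x$. Hence

$$
\|f(s)\|^2+2\nu\int_0^s\|\nabla f\|^2ds'\le C,\qquad\|f_x(s)\|\le1. \tag{24}
$$

Test (22) with $-\Delta f$. Both $f$ and $\partial_x\Delta_N^{-1}f$ satisfy the Neumann condition, so $(\partial_x\Delta_N^{-1}f,\Delta f)=(f_x,f)=0$. Therefore

$$
\tfrac12\tfrac d{ds}\|\nabla f\|^2+\nu\|\Delta f\|^2=(\bar U'f_x,f_y)\le\tfrac\sigma2\|\nabla f\|. \tag{25}
$$

Moreover $\|\nabla f\|^2\le\|f\|\|\Delta f\|\le C\|\Delta f\|$. So $\|\nabla f\|$ decreases whenever $\|\nabla f\|^3>CR$, which gives the first bound in (23). By (24) and Cauchy–Schwarz, $\int_0^R\|\nabla f\|\,ds\le CR$. Integrating (25) then gives the second bound.

### D. Small data

Let $0<E(0)\le c_0R^{-4}$, with $c_0=c_0(\sigma,L)$ small, and run the pressure law on $[0,R]$. Set

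$$
\Lambda:=2C_0R^{1/3}\|w_0\|\le C\sqrt{c_0}\,R^{-5/3}.
$$

Let $T\in(0,R]$ be the largest time such that $\|w\|\le\Lambda$ on $[0,T]$.

*1) Decay of the enstrophy.* We have $\|\omega\|^2=-(\nabla\varphi,\nabla\omega)\le\|w\|\|\nabla\omega\|$. On $[0,T]$, the right side of (21) is thus at most $C\Lambda\|\nabla\omega\|^2$. For small $c_0$, this is at most $\frac\nu2\|\nabla\omega\|^2$. Hence $\dot Z\le-2\nu Z^2/\Lambda^2$, and

$$
Z(t)\le\frac{R\Lambda^2}{2t},\qquad0<t\le T. \tag{26}
$$

Using (20) for $t\le1$ and (26) for $t\ge1$, we get

$$
\int_0^T\|\omega\|^2dt\le CR(1+\log R)\Lambda^2. \tag{27}
$$

*2) Bound on the energy.* Fix $t\le T$ with $w(t)\ne0$, and solve (22) with $f^0:=-\varphi(t)/\|w(t)\|$. We test (19) at time $t'$ with $f(t-t')$. Since $(v,f)=-(\omega,\partial_x\Delta_N^{-1}f)$, the linear terms cancel, and

$$
\|w(t)\|=(\omega(0),f(t))+\int_0^t\big(\omega(t'),\,w(t')\cdot\nabla f(t-t')\big)\,dt' .
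$$

By (14) and (23), the first term is at most $\Lambda/2$. The integrand is bounded by

$$
C\|\omega\|^{3/2}\|w\|^{1/2}\|\nabla f\|^{1/2}\|\Delta f\|^{1/2}.
$$

By Hölder's inequality, (23) and (27), the integral is at most

$$
C\big[R(1+\log R)\Lambda^2\big]^{3/4}\,\Lambda^{1/2}\,R^{1/6}\,R^{1/2}\le CR^{3/2}\Lambda^2 .
$$

For small $c_0$, this is at most $\Lambda/4$. So $\|w\|\le3\Lambda/4$ on $[0,T]$, and continuity forces $T=R$.

*3) The switch.* On $[0,R]$ we have $E\le\Lambda^2/2$, and (26) gives $Z(R)\le\Lambda^2/2$. We switch to (5) at $\tau=R$. Since $\alpha_*R=2\pi^2$, Theorem 1 yields

$$
E(t)\le C\Lambda^2e^{-\alpha_*t}\le CR^{2/3}E(0)\,e^{-\alpha_*t}\qquad\text{for all }t\ge0 .
$$

This proves (b). $\square$

## VI. Conclusion

In the periodic two-dimensional channel, a linear wall-shear feedback on both walls stabilizes Poiseuille flow globally at every Reynolds number, with monotone enstrophy. Three further features sought in [1] are out of reach of any normal-velocity controller: an arbitrary rate with a bound proportional to the initial error, monotone energy at large $R$ for a nonzero profile, and, once energy is replaced by enstrophy, a single input.

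Two questions remain open. For data of unrestricted size, we have only placed the least energy overshoot between the orders $R^{2/3}$ and $R$. Also, the identity (6) uses the exact gain in (5), and we have not studied its robustness to gain errors or actuator dynamics.
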